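# The Implicit Bias of Gradient Descent with a Continuum of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data with finitely many classes, gradient descent with an exponentially tailed loss diverges at rate $\log t$ toward the hard-margin SVM. The same losses are used when the label is a direction, a rotation or an action. There the classes form a continuum and the margin is zero. We determine the implicit bias in this setting. For cross-entropy with Lipschitz subanalytic features, we prove that $w(t)/\sqrt t$ has a nonzero limit on every separable dataset. If some separator has nondegenerate peaks, the limit solves a log-determinant program that maximizes the curvature of the scores at the training labels. For a broad family of losses, the limiting direction depends on how the classes are aggregated and does not depend on the tail. When an $m$-dimensional label space is discretized into $K$ classes, maximum curvature gives way to maximum margin at $t\asymp K^{4/m}$. We also show that the new bias can overfit completely, and that it appears in homogeneous networks. The general theorem rests on a uniform approximation of log-partition functions by o-minimal functions.

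## 1 Introduction

An overparameterized model has many ways to fit its training set, and the optimizer chooses among them. For linear classification the choice is known. Soudry et al. (2018) showed that gradient descent approaches the maximum-margin direction. Ravi et al. (2024) extended this to a family of multiclass losses, under an assumption on the support vectors. In their theorem, cross-entropy, the exponential loss and the PairLogLoss share one limit because they share one tail.

This theory needs a gap between the correct class and its nearest competitor. There is no such gap when the label space is continuous, as in models that output word embeddings (Kumar and Tsvetkov, 2019), rotations (Mohlin et al., 2020) or robot actions (Florence et al., 2021). A model may predict every training label exactly and still have margin zero. The SVM is then infeasible, and the cross-entropy is unbounded below. We ask whether gradient descent still selects a direction, which one it selects, and when a large finite label set behaves like a continuum.

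### 1.1 Contributions

**Convergence on every separable dataset (Theorem 3.1).** For cross-entropy, $w(t)/\sqrt t$ converges to a nonzero vector, with no genericity or nondegeneracy assumption. For analytic features this is a dichotomy over all datasets: the only alternative is convergence to a maximum likelihood estimate.

**The limit maximizes curvature (Theorem 3.2).** On regularly separable data we identify the limit, the growth exponent and the leading constant. Cross-entropy and the exponential loss have different limits in general. Exponential and polynomial tails have the same limiting direction.

**A sharp transition for finitely many classes (Theorem 3.4).** On a grid of $K$ labels, the iterates follow maximum curvature for $1\ll t\ll K^{4/m}$ and maximum margin for $t\gg K^{4/m}$.

**Overfitting and networks (Corollary 3.5, Theorem 3.6).** On a noiseless problem, the test error can be zero after one step and nearly one in the limit. For homogeneous networks, regular limit directions are critical points of the curvature problem, and its nondegenerate local maxima are attractors.

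### 1.2 Related Work

The multiclass results of Soudry et al. (2018) and Ravi et al. (2024) have been extended to other norms (Fan et al., 2025), and recent work treats large step sizes (Musat and Boumal, 2026; Tarmoun et al., 2026). Lyu and Li (2020) treat homogeneous networks. Stewart et al. (2023) use the maximum-margin limit to study regression with binned labels. Shamir (2021) proves that gradient methods do not overfit separable binary data. All of these works have finitely many classes and a positive margin.

The closest method is that of Ji et al. (2020), from whom we take the idea of comparing gradient descent with the regularization path. Their passage from the path to the iterates uses the positive margin of the limit. We replace it by a contraction argument in the style of Bénilan (1972), which also gives the speed. They further show that a smooth convex loss can fail to have a limiting direction, so convexity alone cannot give Theorem 3.1.

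Ji and Telgarsky (2020) use o-minimality to prove directional convergence when the risk is a finite sum of definable terms. Our risk contains parametric integrals, which need not be definable in the structure that defines the integrand. Proposition 4.4 overcomes this, using the volume theorem of Comte et al. (2000).

Exponential families without a maximum likelihood estimate are studied by Geyer (2009) and Dudík et al. (2022), who describe maximizers at infinity. We know of no earlier result giving the direction or speed of gradient descent for a continuum of classes.

### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Euclidean distance between labels is $|y-y'|$, and $e_i$ is a standard basis vector. Positive constants $c,C$ may change from line to line.

*Subanalytic* means globally subanalytic, that is, definable in the real field with restricted analytic functions. On our compact label spaces this includes polynomial, Fourier, Gaussian, spline and ReLU features. *Definable* means definable in $\mathbb R_{\mathrm{an},\exp}$, which also allows the unrestricted exponential and is o-minimal (van den Dries and Miller, 1994). We use the standard consequences of o-minimality: uniform finiteness, piecewise $C^1$ monotonicity and definable choice (van den Dries, 1998).

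## 2 Loss Functions on a Continuum of Classes

### 2.1 Relative margins and templates

The label space $\mathcal Y$ has dimension $m\ge1$. It is either $[0,1]^m$ or a compact connected real-analytic submanifold of a Euclidean space, such as a sphere or $SO(3)$. Let $\mu$ be its normalized volume.

A parameter $w\in\mathbb R^d$ gives label $y$ the score $\langle w,\phi(x,y)\rangle$, where $\phi$ is Lipschitz in $y$. For a dataset $(x_n,y_n)_{n=1}^N$, set
$$z_n(y)=\phi(x_n,y_n)-\phi(x_n,y),\qquad u_n(w,y)=\langle w,z_n(y)\rangle,\qquad B=\max_{n,y}\|z_n(y)\|.$$
The $u_n$ are the relative margins. A permutation equivariant and relative margin-based loss is a symmetric function of them, called its template (Wang and Scott, 2024). We use templates that integrate over the classes:
$$\mathcal R(w)=\sum_{n=1}^N g_p\Big(\int\ell(u_n(w,y))\,d\mu(y)\Big),\qquad g_0(Z)=\log Z,\quad g_p(Z)=Z^p/p\ \ (p>0).\tag{1}$$
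The three losses studied by Ravi et al. (2024) become:

| Loss | $\ell(s)$ | $p$ |
|---|---|---|
| Cross-entropy | $e^{-s}$ | $0$ |
| Exponential loss | $e^{-s}$ | $1$ |
| PairLogLoss | $\log(1+e^{-s})$ | $1$ |

Gradient descent is $w(t+1)=Tw(t)$, where $Tw=w-\eta\nabla\mathcal R(w)$.

### 2.2 Regularity assumptions

**Assumption 2.1.** The function $\ell$ is $C^2$, positive, decreasing and convex, and $\int_0^\infty\ell(s)s^{m/2-1}ds<\infty$. If $p<1$, then $\log\ell$ is also convex.

This allows polynomial tails. It makes $\mathcal R$ convex and $C^2$; for $p<1$, convexity follows from Hölder's inequality.

**Assumption 2.2.** We have $0<\eta<2/\beta$, where $\beta$ bounds $\|\nabla^2\mathcal R\|$ on $\Omega=\{w:\mathcal R(w)\le\mathcal R(w(0))\}$.

One can take $\beta=NB^2$ for cross-entropy and the PairLogLoss, and $\beta=B^2\mathcal R(w(0))$ for the exponential loss. The usual descent argument gives
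$$\mathcal R(Tw)\le\mathcal R(w)-\eta(1-\eta\beta/2)\|\nabla\mathcal R(w)\|^2\qquad(w\in\Omega).\tag{2}$$
Thus $T$ preserves the convex set $\Omega$. It is $1$-Lipschitz there, because $\|I-\eta\nabla^2\mathcal R\|\le1$.

### 2.3 A continuum analogue of the margin

Let $\mathcal C=\{w:u_n(w,y)\ge0\text{ for all }n,y\}$ be the cone of parameters that give each training label a top score. Since $\ell$ decreases,
$$\langle v,\nabla\mathcal R(w)\rangle\le0\qquad\text{for all }v\in\mathcal C,\ w\in\mathbb R^d.\tag{3}$$

**Definition 2.3.** The data are *weakly separable* if some $w^\circ\in\mathcal C$ has $u_n(w^\circ,\cdot)>0$ almost everywhere for at least one $n$. They are *regularly separable* if each $z_n$ is $C^2$, no $y_n$ is on the boundary of $\mathcal Y$, and some $w^\circ$ satisfies
$$u_n(w^\circ,y)\ge|y-y_n|^2\qquad\text{for all }n,y.$$

Weak separability holds whenever some parameter makes every training label the unique top scorer. Regular separability asks that these peaks be nondegenerate. For example, it holds for arbitrary interior labels if $\phi(x,y)=(y,|y|^2)\otimes x$ and the inputs are linearly independent.

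For regularly separable data, let $H_n(w)$ be the Hessian of $u_n(w,\cdot)$ at $y_n$ in fixed normal coordinates. This $m\times m$ matrix is linear in $w$. Define the *peak volume*
$$V_n(w)=\frac1{\operatorname{vol}\mathcal Y}\int_{\mathbb R^m}\ell\big(\tfrac12\xi^\top H_n(w)\xi\big)\,d\xi.$$
It equals $c_\ell(\det H_n(w))^{-1/2}$ if $H_n(w)\succ0$, for a constant $0<c_\ell<\infty$. Otherwise it is $+\infty$.

**Definition 2.4.** The *maximum-curvature solution* is
$$\hat w=\operatorname*{argmin}_{w\in\mathcal C}\ \tfrac12\|w\|^2+\sum_{n=1}^Ng_p(V_n(w)).\tag{4}$$

Since $-\log\det$ is convex, the objective is strongly convex. It is also lower semicontinuous and finite at $w^\circ$. Hence $\hat w$ exists, is unique and is nonzero. By homogeneity, its direction is the unique unit vector in $\mathcal C$ that
$$\text{maximizes }\prod_n\det H_n(w)\ \text{ if }p=0,\qquad\text{minimizes }\sum_n(\det H_n(w))^{-p/2}\ \text{ if }p>0.\tag{5}$$
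This direction does not depend on $\ell$. For $p=0$, optimizing the scale in (4) gives $\|\hat w\|^2=Nm/2$.

## 3 Main Results

The initialization $w(0)$ is arbitrary unless specified.

**Theorem 3.1.** *Consider cross-entropy under Assumption 2.2, and suppose each $z_n$ is subanalytic.*

*(a) On every weakly separable dataset there is a vector $w_\infty\in\mathcal C$ such that*
$$w(t)=\sqrt{2\eta t}\,\big(w_\infty+o(1)\big),\qquad \|w_\infty\|^2=\lim_{R\to\infty}\frac{-\min_{\|w\|\le R}\mathcal R(w)}{\log R}\in(0,Nm].$$
*In particular, $w(t)/\|w(t)\|$ converges.*

*(b) If each $z_n$ is real-analytic and the data are not weakly separable, then $w(t)$ converges to a minimizer of $\mathcal R$.*

Part (a) allows degenerate peaks, kinks, ties and boundary labels. Under regular separability the limit is explicit, and subanalyticity is not needed.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold and the data are regularly separable. With $a=2/(4+pm)$ and $\hat w$ as in (4),*
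$$w(t)=(\eta t/a)^a\big(\hat w+o(1)\big).$$
*For cross-entropy, $\|w(t)\|^2\sim\eta Nm\,t$, whatever the features are.*

**Example 3.3.** Let $\mathcal Y$ be the unit circle and let the score be $x^\top Wy$, with $W\in\mathbb R^{N\times2}$. Take nonzero inputs $x_n=\|x_n\|e_n$ and labels $y_n=(1,0)$. Then $W\in\mathcal C$ exactly when its rows are $(c_n,0)$ with $c_n\ge0$, and in that case $H_n=\|x_n\|c_n$. By (5), the limit has $c_n\propto\|x_n\|^{-p/(4+p)}$. The SVM whose labels are the $K$th roots of unity decouples over the rows, and each row scales inversely with its input. This gives three different directions in general:

| Cross-entropy | Exponential loss and PairLogLoss | SVM, for every $K\ge2$ |
|---|---|---|
| $c_n\propto1$ | $c_n\propto\lVert x_n\rVert^{-1/5}$ | $c_n\propto\lVert x_n\rVert^{-1}$ |

The limits $t\to\infty$ and $K\to\infty$ therefore do not commute. To locate the transition, put $h=K^{-1/m}$. Consider sets $\mathcal Y_K\subset\mathcal Y$ of $K$ labels, containing $y_1,\dots,y_N$, such that for a constant $A$:

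- distinct labels are at least $h/A$ apart;
- some measurable $\pi_K:\mathcal Y\to\mathcal Y_K$ has fibers of measure $1/K$ and satisfies $|\pi_Ky-y|\le Ah$.

Regular grids on a cube or torus qualify after the nearest nodes are moved to the training labels. Let $w_K(t)$ be gradient descent on the ordinary cross-entropy
$$\mathcal R_K(w)=\sum_n\log\sum_{y\in\mathcal Y_K}e^{-u_n(w,y)}.$$
Let $v_K$ be the SVM direction, the unit vector maximizing $\min_n\min_{y\in\mathcal Y_K\setminus\{y_n\}}u_n(v,y)$.

**Theorem 3.4.** *Fix regularly separable data, $w(0)$, and $0<\eta<2/(NB^2)$. Let $\hat w$ solve (4) for cross-entropy. Let $K\to\infty$ and $t_K\to\infty$.*

*(a) If $t_K/K^{4/m}\to0$, then $w_K(t_K)/\sqrt{2\eta t_K}\to\hat w$.*

*(b) If $t_K/K^{4/m}\to\infty$, then $w_K(t_K)/\|w_K(t_K)\|-v_K\to0$.*

Program (4) rewards sharp peaks, but it lets a distant label tie with the correct one. This has a statistical cost. Ravi et al. (2024) ask whether the absence of overfitting proved by Shamir (2021) extends to multiclass problems. For a continuum of classes it fails, even with a uniformly bounded regular separator.

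**Corollary 3.5.** *For every $N$ there is a distribution with labels on the circle, features of norm at most $\sqrt6$, and a vector $w^\circ$ of norm $2$ that regularly separates its whole support, such that the following holds. With probability at least $1-1/N$ over $N$ independent samples, for every loss and step size satisfying Assumptions 2.1 and 2.2 with $w(0)=0$:*

- *$w(1)$ predicts the exact label of every input;*
- *as $t\to\infty$, the prediction of $w(t)$ tends to the antipode of the true label on a set of inputs of probability $1-N^{-2}$.*

Finally, let the scores be positively homogeneous of degree $L>0$ in a parameter $\theta$, and define $u_n$, $H_n$ and the cross-entropy risk as before. Assume the labels are interior. Call a unit vector $\bar\theta$ a *regular direction* if:

- each $u_n$ is $C^\infty$ on the product of $\mathcal Y$ with a neighborhood of $\bar\theta$;
- $u_n(\bar\theta,y)\ge c|y-y_n|^2$ for all $n,y$;
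- the map $b(\theta)=(\nabla_yu_n(\theta,y_n))_n\in\mathbb R^{Nm}$ has surjective derivative at $\bar\theta$.

Near $\bar\theta$, the unit separators then form the manifold $\mathcal M=\{\|\theta\|=1,\ b(\theta)=0\}$. Put $J=\frac12\sum_n\log\det H_n$.

**Theorem 3.6.** *Let $\bar\theta$ be a regular direction, and consider the gradient flow $\dot\theta=-\nabla\mathcal R(\theta)$.*

*(a) If $\|\theta(t)\|\to\infty$ and $\theta(t)/\|\theta(t)\|\to\bar\theta$, then $\|\theta(t)\|^2\sim LNm\,t$ and $\bar\theta$ is a critical point of $J|_{\mathcal M}$.*

*(b) If $\bar\theta$ is a local maximum of $J|_{\mathcal M}$ with negative definite Hessian, then the hypothesis of (a) holds for a nonempty open set of initializations.*

## 4 Proofs

We prove Theorems 3.1, 3.2 and 3.4(a) here. Appendices B to D contain the proofs of the other results. The common tool is the regularization path
$$q(\tau)=\operatorname*{argmin}_w\ \mathcal R(w)+\frac{\|w\|^2}{2\tau}.$$

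### 4.1 From the regularization path to the iterates

We allow a sequence of risks in order to cover growing grids.

**Lemma 4.1.** *Let $F_j$ be convex $C^2$ functions satisfying Assumption 2.2 with common $w(0)$ and $\eta$. Let $w_j(\cdot)$ be their gradient descent iterates and $q_j(\cdot)$ their regularization paths. Let $t_j\to\infty$ be integers, $0<a<1$ and $v\ne0$. Suppose that $\langle v,\nabla F_j\rangle\le0$ everywhere, and that*
$$q_j(st_j)/(st_j)^a\to v\qquad\text{for each fixed }s>0.$$
*Then $w_j(t_j)/(\eta t_j/a)^a\to v$.*

*Proof.* Define
$$\Gamma(s)=(\eta s/a)^av,\qquad X_j(s)=t_j^{-a}w_j(\lfloor st_j\rfloor),\qquad\Delta(s)=\limsup_j\|X_j(s)-\Gamma(s)\|^2.$$
We must show $\Delta(1)=0$.

Fix $s\in(0,1]$ and put $q=q_j(\eta st_j/a)$. By first-order optimality, one gradient step sends $q$ to $q+\nu$, where $\nu=aq/(st_j)$. The hypothesis gives
$$t_j^{-a}q\to\Gamma(s),\qquad t_j^{1-a}\nu\to\Gamma'(s).$$
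For large $j$ we have $\|q\|\ge\|w(0)\|$, which implies $F_j(q)\le F_j(w(0))$. The gradient step is $1$-Lipschitz on this sublevel set, so for every $k$,
$$\|w_j(k+1)-q-\nu\|\le\|w_j(k)-q\|.\tag{6}$$
In particular $\|w_j(k)-q\|\le\|w(0)-q\|+k\|\nu\|$. Hence the $X_j$ are uniformly bounded on $[0,1]$, and
$$\Delta(s)\le\big(\|\Gamma(s)\|+s\|\Gamma'(s)\|\big)^2=O(s^{2a}).\tag{7}$$

Squaring (6) gives
$$\|w_j(k+1)-q\|^2\le\|w_j(k)-q\|^2+2\langle w_j(k+1)-q,\nu\rangle.$$
For $0<\delta\le1-s$, sum over $\lfloor st_j\rfloor\le k<\lfloor(s+\delta)t_j\rfloor$ and divide by $t_j^{2a}$. By boundedness, replacing the rescaled $q$ and $\nu$ by their limits costs $o(1)$. Also, $\langle w_j(k),\Gamma'(s)\rangle$ is nondecreasing in $k$, since $\Gamma'(s)$ is a positive multiple of $v$. Therefore
$$\|X_j(s+\delta)-\Gamma(s)\|^2\le\|X_j(s)-\Gamma(s)\|^2+2\delta\langle X_j(s+\delta)-\Gamma(s),\Gamma'(s)\rangle+o(1).$$
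Completing the square,
$$\|X_j(s+\delta)-\Gamma(s)-\delta\Gamma'(s)\|^2\le\|X_j(s)-\Gamma(s)\|^2+\delta^2\|\Gamma'(s)\|^2+o(1).$$
On any interval $[s_0,1]$ with $s_0>0$, Taylor's formula now gives $\Delta(s+\delta)\le\Delta(s)+C(s_0)\delta^2$. Summing over a partition with mesh tending to zero yields $\Delta(1)\le\Delta(s_0)$. Let $s_0\to0$ and use (7). ∎

### 4.2 The path on regularly separable data

Let $R_j\to\infty$, and let $\pi_j:\mathcal Y\to\mathcal Y$ be measurable with
$$\sup_y|\pi_jy-y|=o(R_j^{-1/2}).\tag{8}$$
Define $Z_{n,j}(v)=R_j^{m/2}\int\ell(R_ju_n(v,\pi_jy))\,d\mu(y)$.

**Lemma 4.2.** *(i) If $v_j\to v$, then $\liminf_jZ_{n,j}(v_j)\ge V_n(v)$. If in addition $u_n(v,\cdot)$ takes a negative value, then $Z_{n,j}(v_j)\to\infty$.*

*(ii) If $u_n(v,y)\ge c|y-y_n|^2$ for all $y$, then $Z_{n,j}(v)\to V_n(v)$.*

*Proof.* In normal coordinates at $y_n$, write $y=\xi/\sqrt{R_j}$ and $\pi_jy=\xi_j/\sqrt{R_j}$. For fixed $\xi$, (8) gives $\xi_j\to\xi$, and the density of $R_j^{m/2}\mu$ tends to $1/\operatorname{vol}\mathcal Y$. With $b_j=\sqrt{R_j}\,\nabla_yu_n(v_j,y_n)$, Taylor's formula gives
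$$R_ju_n(v_j,\pi_jy)=\langle b_j,\xi_j\rangle+\tfrac12\xi^\top H_n(v)\xi+o(1).\tag{9}$$

(i) Pass to a subsequence attaining the lower limit, and then to one falling under one of the next two cases.

If $b_j\to b$, Fatou's lemma bounds the limit below by
$$\frac1{\operatorname{vol}\mathcal Y}\int\ell\big(\langle b,\xi\rangle+\tfrac12\xi^\top H_n(v)\xi\big)\,d\xi.$$
Averaging the integrand at $\xi$ and $-\xi$ and using convexity of $\ell$ shows that this is at least $V_n(v)$.

If $\|b_j\|\to\infty$ and $b_j/\|b_j\|\to b$, then (9) tends to $-\infty$ on the half-space $\langle b,\xi\rangle<0$. There the integrand is eventually at least $\ell(0)$, so Fatou's lemma gives the limit $+\infty$.

If $u_n(v,\cdot)$ takes a negative value, the original integrand is eventually at least $\ell(0)$ on a fixed open set. Hence $Z_{n,j}(v_j)\ge cR_j^{m/2}$.

(ii) Here $b_j=0$. In a small fixed chart the integrand is dominated by a multiple of $\ell(c(\|\xi\|-1)_+^2)$, which is integrable by Assumption 2.1. The rest of $\mathcal Y$ contributes at most $R_j^{m/2}\ell(cR_j)$. This tends to zero, because $s^{m/2}\ell(s)\le C\int_{s/2}^s\ell(r)r^{m/2-1}dr$. Dominated convergence finishes the proof. ∎

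**Lemma 4.3.** *The minimizers $v_j$ of $G_j(v)=\frac12\|v\|^2+\sum_ng_p(Z_{n,j}(v))$ converge to $\hat w$.*

*Proof.* Let $G$ be the objective in (4), extended by $+\infty$ outside $\mathcal C$. By Lemma 4.2(ii), $G_j(\hat w+\epsilon w^\circ)\to G(\hat w+\epsilon w^\circ)$ for each $\epsilon>0$. The right side tends to $G(\hat w)$ as $\epsilon\to0$. A diagonal choice gives $v_j'\to\hat w$ with $G_j(v_j')\to G(\hat w)$.

Suppose $\|v_j-v_j'\|\ge\delta>0$ infinitely often. Let $v_j''$ be the point of the segment $[v_j',v_j]$ at distance $\delta$ from $v_j'$. By convexity, $G_j(v_j'')\le G_j(v_j')$. By Lemma 4.2(i), any limit point $v''$ satisfies $G(v'')\le G(\hat w)$. Since $\|v''-\hat w\|=\delta$, this contradicts uniqueness. ∎

### 4.3 The path on arbitrary data

Without regular separability, the local model (9) is no longer enough. We use the following result, proved in Appendix A.

**Proposition 4.4.** *Let $u:\mathbb R^d\times\mathcal Y\to\mathbb R$ be subanalytic and bounded in $y$ for each $w$. For every $\epsilon>0$ there is a definable function $\tilde F$ such that*
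$$\sup_{w\in\mathbb R^d}\Big|\log\int e^{-u(w,y)}d\mu(y)-\tilde F(w)\Big|\le\epsilon.$$

We also need two elementary facts about cross-entropy. Since $u_n(w,y)\le C\|w\|\,|y-y_n|$, integrating over a ball of radius $1/(1+\|w\|)$ gives
$$\log\int e^{-u_n(w,y)}d\mu(y)\ge-m\log(1+\|w\|)-C.\tag{10}$$
If $v\notin\mathcal C$, one term of the risk grows linearly in the scale, uniformly over directions near $v$. Bounding the others by (10), we obtain
$$v_j\to v\notin\mathcal C,\quad R_j\to\infty\quad\Longrightarrow\quad\mathcal R(R_jv_j)\to\infty.\tag{11}$$

**Lemma 4.5.** *In the setting of Theorem 3.1(a), $q(\tau)/\sqrt\tau$ converges to a vector $w_\infty\in\mathcal C$ with the norm stated there.*

*Proof.* The vector $v(\tau)=q(\tau)/\sqrt\tau$ minimizes the $1$-strongly convex function
$$G_\tau(v)=\mathcal R(\sqrt\tau v)+\tfrac12\|v\|^2.$$
Let $E(\tau)$ be the minimum value.

Fix $\epsilon>0$. By Proposition 4.4, some function $\tilde G_\tau(v)$, definable in $(\tau,v)$, is within $\epsilon$ of $G_\tau(v)$ everywhere. Definable choice gives a definable curve $\tilde v(\tau)$ of $\epsilon$-minimizers of $\tilde G_\tau$. These are $3\epsilon$-minimizers of $G_\tau$, so
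$$\|\tilde v(\tau)-v(\tau)\|\le\sqrt{6\epsilon}.$$
A definable curve either converges or tends to infinity in norm as $\tau\to\infty$. Since $\epsilon$ is arbitrary, $v(\tau)$ satisfies the same alternative. Put $\lambda=\lim\|v(\tau)\|^2\in[0,\infty]$. The envelope formula $E'(\tau)=-\|v(\tau)\|^2/(2\tau)$ gives
$$E(\tau)/\log\tau\to-\lambda/2.$$

By (10), $E(\tau)\ge-\frac{Nm}2\log\tau-C$ for $\tau\ge1$. Thus $\lambda\le Nm$, and $v(\tau)$ has a limit $w_\infty$. Since $E(\tau)\le\mathcal R(0)=0$, (11) shows that $w_\infty\in\mathcal C$.

Take $w^\circ$ and $n$ as in the definition of weak separability. Then $\mu\{u_n(w^\circ,\cdot)\le s\}\to0$ as $s\downarrow0$. By Facts 1 and 3 of Appendix A, this measure is at most $s^\alpha$ for some $\alpha>0$ and all small $s$. For large $R$ it follows that
$$\int e^{-Ru_n(w^\circ,y)}d\mu(y)\le R^{-\alpha/2}+e^{-\sqrt R}.$$
The other terms of $\mathcal R(Rw^\circ)$ are nonpositive. Hence $E(\tau)\le G_\tau(w^\circ)\le-\frac\alpha4\log\tau+C$, and $\lambda>0$.

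Finally, $q(\tau)$ minimizes $\mathcal R$ on the ball of radius $\|q(\tau)\|\sim\sqrt{\lambda\tau}$, with value $E(\tau)+O(1)$. The path is continuous, so these radii cover all large $R$. This proves the formula for $\|w_\infty\|^2$. ∎

### 4.4 Combining the steps

*Proof of Theorem 3.1.* For (a), apply Lemma 4.1 with $F_j=\mathcal R$, $t_j=j$, $a=1/2$ and $v=w_\infty$. Its hypotheses follow from Lemma 4.5 and (3).

For (b), a nonzero analytic function on $\mathcal Y$ vanishes only on a null set. Failure of weak separability therefore gives $\mathcal C=S^\perp$, where $S$ is the span of all $z_n(y)$. By (11), the convex function $\mathcal R$ tends to infinity along every ray from the origin in $S$, so it attains its minimum on $S$. It is constant along $S^\perp$. Gradient descent with $\eta<2/\beta$ converges to a minimizer of a convex function whenever one exists. ∎

*Proof of Theorem 3.2.* Take $t_j=j$, fix $s>0$, and let $R_j=(st_j)^a$ and $\pi_j=\mathrm{id}$. Substitute $w=R_jv$ into the problem defining $q(st_j)$. Since $1/a=2+pm/2$, its objective becomes $G_j(v)$, up to a positive factor if $p>0$ and an additive constant if $p=0$. Lemma 4.3 gives $q(st_j)/R_j\to\hat w$. Conclude by (3) and Lemma 4.1. ∎

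*Proof of Theorem 3.4(a).* Up to a constant, $\mathcal R_K$ is the risk (1) with $y$ replaced by $\pi_Ky$, and it satisfies (3). At scale $(st_K)^{1/2}$, condition (8) follows from $t_Kh^4\to0$. The preceding proof applies to this sequence of risks. ∎

## 5 Limitations

**Rates.** We find the leading term of the iterates but do not bound the $o(1)$ remainder. Without regular separability we treat only cross-entropy, and we identify the limit only through the regularization path.

**Label geometry.** Theorem 3.4 needs features that vary smoothly with the label. It does not cover a separate free weight vector for each class, and it does not describe the window $t\asymp K^{4/m}$.

**Networks.** Theorem 3.6 is local and concerns gradient flow. We do not prove that networks converge in direction from every initialization.

## 6 Conclusion

With a continuum of classes, gradient descent still selects a direction, even though every separator has margin zero. Under cross-entropy the iterates grow like $\sqrt t$. On regularly separable data they maximize a mean of the peak curvatures, and the aggregation of the classes determines which mean. On a fine grid of labels, this describes training until about $K^{4/m}$ steps, after which the SVM takes over.

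## A A structural result on log-partition functions

A function is *constructible* if it is a polynomial, with subanalytic coefficients, in the logarithms of finitely many positive subanalytic functions. We use three published facts.

**Fact 1** (Comte et al., 2000). The $m$-dimensional volumes of a subanalytic family of subsets of $\mathcal Y$ form a constructible function of the parameters.

**Fact 2** (the preparation theorem of Lion–Rolin and Parusiński; see Cluckers and Miller, 2011, Theorem 2.4). For subanalytic $f(\omega,s)$ with $s\in\mathbb R$, there is a constant $M$ with the following property. For each $\omega$, the line splits into at most $M$ points and open intervals. On each interval, $f(\omega,s)=\kappa|s-\theta|^rU(s)$. Here $\kappa,\theta,r$ do not depend on $s$, the point $\theta$ is outside the interval, $|r|\le M$ and $1/M\le|U|\le M$.

**Fact 3** (Cluckers and Miller, 2011, Proposition 1.5). If a constructible function $f(R)$ tends to zero as $R\to\infty$, then $|f(R)|\le R^{-\alpha}$ for some $\alpha>0$ and all large $R$.

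The next lemma shows that members of a constructible family cannot grow exponentially over arbitrarily long intervals.

**Lemma A.1.** *For each constructible $f(\omega,s)$ there is a constant $M$ such that, for every $\omega$, every bounded open interval $I$ contains an interval $I'$ with*
$$|I'|\ge|I|/M,\qquad\sup_{I'}|f(\omega,\cdot)|\le M\inf_{I'}|f(\omega,\cdot)|.$$

*Proof.* First let $f$ be subanalytic. One of the intervals in Fact 2 contains a fixed fraction of $I$. On the middle third of the intersection, $|s-\theta|$ varies by a factor of at most $2$. This proves the claim.

In general, write $f=P(\omega,s;\log A_1,\dots,\log A_k)$, with $A_i>0$ subanalytic. Apply the first case to $A_1,\dots,A_k$ in turn. We obtain a uniform constant $M_1$ and an interval $I_1\subset I$ with $|I_1|\ge|I|/M_1$, on which each $A_i$ varies by a factor of at most $M_1$.

Let $\operatorname{Log}$ equal $\log$ on $[1/M_1,M_1]$ and zero elsewhere. This function is subanalytic. Hence so is
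$$\tilde f(\omega,s_0,\lambda,s)=P\Big(\omega,s;\Big(\lambda_i+\operatorname{Log}\frac{A_i(\omega,s)}{A_i(\omega,s_0)}\Big)_{i\le k}\Big),$$
where $s_0\in\mathbb R$ and $\lambda\in\mathbb R^k$ are new free parameters. For $s_0\in I_1$ and $\lambda_i=\log A_i(\omega,s_0)$, it agrees with $f$ on $I_1$. Apply the first case to $\tilde f$ and $I_1$. The resulting constant is uniform in $(\omega,s_0,\lambda)$. ∎

*Proof of Proposition 4.4.* All constants below are independent of $w$. By Fact 1, $Q(w,s)=\mu\{y:u(w,y)\le s\}$ is constructible. It is nondecreasing in $s$, zero for very negative $s$ and one for large $s$. Put
$$f(s)=e^{-s}Q(w,s),\qquad f_*=\sup_sf(s)\in(0,\infty),\qquad\Lambda(r)=\big|\{s:f(s)>rf_*\}\big|\quad(0<r\le1).$$
By Fubini's theorem,
$$Z:=\int e^{-u(w,y)}d\mu(y)=\int_{\mathbb R}f(s)\,ds=f_*\int_0^1\Lambda(r)\,dr.$$
Since $f(s+\sigma)\ge e^{-\sigma}f(s)$ for $\sigma\ge0$, we have $Z\ge f_*$. The function $f_*$ is definable in $w$. The function $\Lambda$ is definable in $(w,r)$, because it is the total length of boundedly many intervals with definable endpoints.

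By o-minimality, the line splits into boundedly many points and open intervals, on each of which $Q(w,\cdot)$ is $C^1$ and one of the following holds.

1. $Q=0$. The interval contributes nothing to $\Lambda$.
2. $Q>0$ and $\partial_sQ\le Q/2$. Then $(\log f)'\le-1/2$, so the interval contributes at most $2\log(1/r)$ to $\Lambda(r)$.
3. $Q>0$ and $\partial_sQ>Q/2$. For any bounded open subinterval $I$, Lemma A.1 gives $e^{|I|/(2M)}\le M$. So the interval has length at most $2M\log M$.

Thus $\Lambda(r)\le C(1+\log(1/r))$. For an integer $k$, the function $\tilde Z=\frac{f_*}k\sum_{i=1}^k\Lambda(i/k)$ is definable in $w$. Since $\Lambda$ is nonincreasing,
$$0\le Z-\tilde Z\le f_*\int_0^{1/k}\Lambda(r)\,dr\le\frac{C(2+\log k)}k\,Z.$$
Take $k$ large and $\tilde F=\log\tilde Z$. ∎

## B Proof of Theorem 3.4(b)

Constants are independent of $K$. Write $w(k)=w_K(k)$, and let $\gamma_K>0$ be the margin of $v_K$.

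**The margin is $O(h^2)$.** Work in normal coordinates at $y_1$. Let $e$ be the direction of $\nabla_yu_1(v_K,y_1)$, or any unit vector if this gradient vanishes. For small $h$, some label $y\in\mathcal Y_K$ lies within coordinate distance $2Ah$ of $-3Ahe$. Then $y\ne y_1$, and the linear term of $u_1(v_K,y)$ is nonpositive. Hence $\gamma_K\le Ch^2$.

**The risk becomes small in $O(h^{-4})$ steps.** Fix $0<\epsilon<1$ and put $q=Sh^{-2}w^\circ$. No other label lies closer than $h/A$ to $y_n$, and at most $Cr^m$ labels lie within $rh$ for $r\ge1$. So for a large $S$ depending on $\epsilon$ but not on $K$,
$$\mathcal R_K(q)\le\sum_n\sum_{y\ne y_n}e^{-S|y-y_n|^2/h^2}\le\epsilon/2.$$
Let $t_0$ be the first time that $\mathcal R_K(w(t_0))\le\epsilon$. For $k<t_0$, convexity gives
$$\|w(k+1)-q\|^2\le\|w(k)-q\|^2-\eta\epsilon+\eta^2\|\nabla\mathcal R_K(w(k))\|^2.$$
By (2), the last terms sum to at most $C\mathcal R_K(w(0))\le C\log K$. Therefore $t_0$ is finite, and $\|w(t_0)-q\|^2+\eta\epsilon t_0\le C_\epsilon h^{-4}$. It follows that
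$$t_0\le C_\epsilon h^{-4},\qquad\gamma_K\|w(t_0)\|\le C_\epsilon.$$
Since $t_Kh^4\to\infty$ and $\epsilon$ is arbitrary, $r_K:=\mathcal R_K(w(t_K))\to0$.

**Alignment.** We now use the standard comparison between log-loss and path length, as in Lyu and Li (2020). Let $P(w)$ be the softmax probability of the wrong labels, summed over the samples. Then
$$\|\nabla\mathcal R_K\|\ge-\langle v_K,\nabla\mathcal R_K\rangle\ge\gamma_KP,\qquad\|\nabla^2\mathcal R_K\|\le B^2P.$$
On the convex set $\{\mathcal R_K\le\epsilon\}$ we have $(1-\epsilon)\mathcal R_K\le P\le\mathcal R_K$. Apply (2) on this set with $\beta=B^2\epsilon$, and recall that $\eta B^2<2$. For $k\ge t_0$,
$$\mathcal R_K(w(k+1))\le\mathcal R_K(w(k))\Big(1-(1-\epsilon)^2\gamma_K\|w(k+1)-w(k)\|\Big).$$
Taking logarithms and summing gives
$$\gamma_K\|w(t_K)\|\le C_\epsilon+(1-\epsilon)^{-2}\log(1/r_K).$$
For every wrong label, $e^{-u_n(w(t_K),y)}\le e^{r_K}-1\le2r_K$. By SVM duality, $\gamma_Kv_K$ is a convex combination of the corresponding vectors $z_n(y)$. Hence
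$$\gamma_K\langle v_K,w(t_K)\rangle\ge\log(1/r_K)-\log2.$$
The two bounds give $\liminf_K\langle v_K,w(t_K)\rangle/\|w(t_K)\|\ge(1-\epsilon)^2$. Let $\epsilon\to0$. ∎

## C Proof of Corollary 3.5

Parametrize the circle by the angle $y$. Let $x$ be uniform on $\{1,\dots,N^3\}$, let the true label always be $0$, and set
$$\phi(x,y)=(\cos y,\ \cos2y-\cos y,\ e_x\cos y).$$
Then $\|\phi\|\le\sqrt6$. For $w=(w_1,w_2,\zeta)$ and $\alpha_x=w_1-w_2+\zeta_x$, the relative margin is
$$(1-\cos y)\big(\alpha_x+2w_2(1+\cos y)\big).$$
For $w^\circ=(2,0,0)$ this is the squared Euclidean distance to the true label. In general, the curvature is $H_x=w_1+3w_2+\zeta_x$. The margins at $x$ are all nonnegative exactly when $\alpha_x\ge0$ and $H_x\ge0$.

The first iterate is a positive multiple of $\sum_n\int z_n\,d\mu=(N,0,\sum_ne_{x_n})$. Its score at every input is a positive multiple of $\cos y$, so it always predicts $0$.

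With probability at least $1-1/N$, the training inputs are distinct. By symmetry and uniqueness in (4), the $\zeta$-coordinates of $\hat w$ share a value $\zeta_*$ on these inputs and vanish elsewhere. By (5), the direction of $\hat w$ maximizes $w_1+3w_2+\zeta_*$ subject to
$$w_1^2+w_2^2+N\zeta_*^2\le1,\qquad w_1-w_2+\zeta_*\ge0.$$
The solution is proportional to $(w_1,w_2,\zeta_*)=(N,N+1,1)$. Indeed, the second constraint is tight there, and the KKT conditions hold because
$$(N,N+1,N)=\tfrac{2N+1}4(1,3,1)+\tfrac{2N-1}4(1,-1,1).$$
By Theorem 3.2, the normalized score at each unseen input converges uniformly to a positive multiple of $-\cos y+(N+1)\cos2y$. Its unique maximizer is $y=\pi$. The unseen inputs have probability $1-N^{-2}$. ∎

## D Proof of Theorem 3.6

Write $\theta=\rho v$, with $\rho$ large and $v$ a unit vector in a small neighborhood of $\bar\theta$. Each $u_n(v,\cdot)$ then has a unique global minimizer, which is nondegenerate and depends smoothly on $v$. Put
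$$D_n(\theta)=-\min_yu_n(\theta,y)\ge0,\qquad D=\sum_nD_n.$$
Define $J^*$ like $J$, but with the Hessians taken at these minimizers. Then $J^*=J$ on $\mathcal M$.

**Expansion of the gradient.** Let $R=\rho^L$. By the Morse lemma with parameters and a smooth cutoff,
$$e^{-RD_n(v)}\int e^{-Ru_n(v,y)}d\mu(y)=R^{-m/2}\int e^{-\|\xi\|^2/2}A_n(v,\xi/\sqrt R)\,d\xi+O(e^{-cR}).$$
The error bound also holds for first derivatives. The amplitude $A_n$ is smooth and compactly supported in its second argument. Its value $A_n(v,0)$ is a constant times the inverse square root of the Hessian determinant. The last integral is a smooth function of $(v,R^{-1/2})$ that is even in the second variable. Taking logarithms and differentiating therefore gives
$$\dot\theta=-\nabla D(\theta)+\nabla J^*(\theta)+O(\rho^{-L-1}),\qquad\|\nabla J^*(\theta)\|=O(1/\rho).\tag{12}$$

**Reduced equations.** Let $\vartheta=\Pi(v)$ be the nearest point of $\mathcal M$, and put $\delta=\|v-\vartheta\|$. We have $D(v)=\frac12\sum_nb_n^\top H_n^{-1}b_n+O(\|b\|^3)$, and $b$ is a submersion. So on the sphere, $D$ vanishes along $\mathcal M$ with positive definite normal Hessian. Consequently
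$$D(\theta)\asymp\rho^L\delta^2,\qquad\|\nabla D(\theta)\|^2\asymp\rho^{L-2}D(\theta).$$
Let a prime denote differentiation in the time $\sigma$ given by $d\sigma=dt/\rho^2$. We claim that, with $D=D(\theta)$,
$$(\log\rho)'=\tfrac{LNm}2-LD+O(\rho^{-L}),\tag{13}$$
$$D'\le-c\rho^LD+C,\tag{14}$$
$$\vartheta'=\operatorname{grad}_{\mathcal M}J(\vartheta)+O(D+\rho^{-L}).\tag{15}$$

Equation (13) follows from $(\log\rho)'=\langle\theta,\dot\theta\rangle$, (12) and Euler's identity. For (14), equation (12) and Young's inequality give $D'\le-\frac12\rho^2\|\nabla D\|^2+C$.

For (15), extend $\Pi$ homogeneously with degree zero. By (12),
$$\vartheta'=d\Pi(v)\big[-\rho^L\nabla D(v)+\nabla J^*(v)+O(\rho^{-L})\big].$$
Here $d\Pi(v)=P+O(\delta)$, where $P$ is the orthogonal projection onto $T_\vartheta\mathcal M$. Since $\nabla D$ vanishes on $\mathcal M$, we have $P\nabla^2D(\vartheta)=0$. Thus $d\Pi(v)\nabla D(v)=O(\delta^2)$. Also $d\Pi(v)\nabla J^*(v)=\operatorname{grad}_{\mathcal M}J(\vartheta)+O(\delta)$. Finally, $\delta\le C(D\rho^{-L})^{1/2}\le C(D+\rho^{-L})$. This proves (15).

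**Part (a).** By (13), $(\log\rho)'$ is bounded above, so $\rho\to\infty$ forces $\sigma\to\infty$. Then (14) gives $D\to0$, and hence
$$\frac d{dt}\rho^2=2(\log\rho)'\to LNm.$$
By (15), $\vartheta'\to\operatorname{grad}_{\mathcal M}J(\bar\theta)$. This vector is zero, because $\vartheta$ converges.

**Part (b).** Near $\bar\theta$ on $\mathcal M$,
$$\langle\vartheta-\bar\theta,\operatorname{grad}_{\mathcal M}J(\vartheta)\rangle\le-c\|\vartheta-\bar\theta\|^2.\tag{16}$$
Choose $r$ small, then $\epsilon$ small, and then $\rho_0$ large. Consider the open set
$$\{\|\vartheta-\bar\theta\|<r,\ \ D<\epsilon,\ \ \rho>\rho_0\}.$$
It contains all large multiples of $\bar\theta$. On it, $\delta^2\le C\epsilon\rho_0^{-L}$, so its directions stay inside the neighborhood where the estimates hold. By (13)–(16), the flow points strictly inward on each of its three boundary pieces, and $LNm/4\le(\log\rho)'\le C$ inside.

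A trajectory starting in this set therefore stays in it for all time, and $\rho\to\infty$. Then (14) gives $D\to0$, so $\delta\to0$. By (15) and (16), $\vartheta\to\bar\theta$. Hence $v\to\bar\theta$. ∎
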